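# Time-Sensitive Bandit Learning on Trees: Exact Learning Curves for Satisficing Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisficing Thompson sampling (STS), as proposed by Russo, Tse and Van Roy, takes its new actions from Thompson sampling (TS) and replays an old action whenever that action looks good enough. We ask how much this replay step achieves when actions share components. We answer exactly for paths in a tree of depth $n$ with independent weights. TS needs an effective horizon of $\exp(\Theta(n^{1/2}))$, and we give its limiting discounted regret in closed form. STS needs $\exp(\Theta(n^{1/3}))$. We find its threshold for every fixed tolerance and show that no other replay rule improves on it. Applying the tolerance to every prefix of a path reduces the required horizon to $O(n)$. These differences are not due to compression, since every near-optimal action carries almost as much information as the optimal one.

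## 1 Introduction

Consider a recommendation system whose catalog is organized into genres, subgenres and ever finer categories. A user's liking for an item is the sum of her likings for the categories that contain it. The catalog is far too large to search during her stay, so the system should settle for a good item. Each recommendation also says something about many others, so the system can hope to assemble a good item one category at a time.

Russo, Tse and Van Roy [14] proposed STS for problems in which time is short. The algorithm draws a posterior sample and replays the earliest past action that is nearly optimal under that sample. If there is none, it does what TS would do. They proved that this gives a large improvement in infinitely-armed bandits, and reported gains in a simulated linear bandit. In the problems they analyzed, all untried actions look alike, so the only decision is when to stop trying them. With correlated actions it also matters which new action is tried, and STS leaves that choice to TS. How far can an algorithm get by satisficing over the proposals of an optimizer?

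We answer this question for a tree of depth $n$ with independent weights. Let $T$ be the effective horizon. In the limit, TS does no better than random guessing until $\log T$ is of order $n^{1/2}$, and then improves along an explicit curve. STS lowers the exponent to $1/3$, and we determine the constant. Replay therefore helps a great deal, but it leaves a superpolynomial gap: a variant that satisfices at every level of the tree needs only a horizon linear in $n$. The lower bounds on regret persist when the agent sees nothing but a noisy reward.

The later version of [14] by Russo and Van Roy [16] replaces the replay rule by probability matching on a target that the designer supplies. Arumugam and Van Roy [3] compute such targets from a rate-distortion problem. We know of no analysis of the original rule with correlated actions. Regret bounds for TS in linear and hierarchical models [10, 15] grow with the number of parameters, which here is exponential in $n$. Sellke and Valiant [17] show that TS is 2-competitive for the number of suboptimal plays when arms are independent.

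Search in randomly weighted trees has its own literature. Karp and Pearl [11] and Aldous [2] found near-optimal paths in linear time. Pemantle [12] and Addario-Berry and Maillard [1] proved lower bounds on search cost. Closest to our analysis of TS, Ho and Maillard [9] used the excursion shape of extremal paths to show that sampling a low-temperature Gibbs measure takes time $\exp(\Omega(\sqrt n))$. These papers do not consider the rewards earned by posterior sampling. We rely on three limit theorems for branching random walks [4, 5, 8], which are stated in Appendix A.

## 2 Problem Formulation

Fix an integer $b\ge2$ and an atomless distribution on $[0,1]$ with mean $m$. In the complete $b$-ary tree of depth $n$, each node $v$ other than the root has an independent weight $\theta_v$ with this distribution. Let $|v|$ be the depth of $v$, and let $S(v)$ be the sum of the weights on the path from the root to $v$.

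The actions are the leaves. In period $t=0,1,\dots$, the agent selects a leaf $A_t$, observes the weights on its path, and earns $R_t=S(A_t)/n$. We write $\mathcal F_t$ for the history before period $t$, and $\mathbf P_t=\mathbf P(\cdot\mid\mathcal F_t)$. The best leaf $A^*$ is almost surely unique, and its reward is $R^*$. We call this problem the *tree bandit*.

Let $\psi(u)=\log(b\,\mathbf E e^{u\theta_v})$. Since the weights have no atoms, $u\psi'(u)-\psi(u)$ increases from $-\log b$ to $\infty$ on $u\ge0$. Let $\lambda$ be its root, and set
$$\gamma=\psi'(\lambda),\qquad \sigma^2=\lambda^2\psi''(\lambda),\qquad \Delta=\gamma-m>0 .$$
As $n$ grows, $R^*$ converges to $\gamma$, so $\Delta$ is the most that learning can gain per period. For uniform weights on a binary tree, $m=0.5$ and $\gamma\approx0.815$.

For a discount factor $\alpha<1$, let $T=1/(1-\alpha)$. We measure performance by the normalized expected discounted regret
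$$\mathrm{Reg}=\frac{1-\alpha}{\Delta}\,\mathbf E\left[\sum_{t=0}^\infty\alpha^t(R^*-R_t)\right].$$
All limits are taken as $n\to\infty$, with $\alpha$ and the policy allowed to depend on $n$. Random guessing has $\mathrm{Reg}\to1$.

## 3 Algorithms

In each period, STS with tolerance $\epsilon$ [14] proceeds as follows.

1. Sample $\hat\theta_t$ from the posterior.
2. Find the best leaf under $\hat\theta_t$. We call it the *proposal*.
3. If some past action is within $\epsilon$ of the proposal's reward under $\hat\theta_t$, play the earliest such action.
4. Otherwise play the proposal.

TS always plays the proposal. More generally, a *replay policy* performs steps 1 and 2 and then plays either the proposal or a past action. It may choose by any rule that depends on the history and the samples drawn so far. This allows, for example, tolerances that adapt over time, or replaying the best action found.

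We also study a variant that we call *pathwise STS*. Given $\epsilon>0$ and an integer $j_0$, call a node *satisfactory* if every node $u$ on its path, itself included, has
$$S(u)\ge(\gamma-\epsilon)|u|-j_0 .$$
Order the leaves from left to right. In each period, pathwise STS proceeds as follows.

1. Sample $\hat\theta_t$ from the posterior.
2. Play the leftmost leaf that is satisfactory under $\hat\theta_t$, or any leaf if there is none.

**Probability matching on a tree.** Call a node *explored* if it is the root or lies on the path of a past action. A posterior sample keeps the explored weights and redraws the others from the prior. Given $\mathcal F_t$, the vectors $\theta$ and $\hat\theta_t$ are independent and identically distributed. In particular, the proposal has the same conditional law as $A^*$.

## 4 Learning Curves in the Tree Bandit

Define the *deficit* of a node by
$$V(v)=\lambda\big(\gamma|v|-S(v)\big).$$
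A node with deficit $x$ and an unexplored subtree lies on the optimal path with posterior probability roughly $e^{-x}$. By time $T$, TS has therefore explored roughly those paths whose deficit stays below $\log T$. Its reward depends on how deep a *typical* proposal goes in this region. The reward of STS depends on how deep the *deepest* proposal goes.

### 4.1 Thompson Sampling

The following result, proved in the appendix, gives the learning curve of TS. Let $\Phi(0)=1$ and
$$\Phi(s)=4s^2\sum_{j=1}^\infty j\,e^{-2j^2s^2},\qquad s>0 .$$

**Theorem 1.** *If $\log T/(\sigma\sqrt n)\to s\in[0,\infty)$, then under TS, $\mathrm{Reg}\to\Phi(s)$.*

The function $\Phi$ decreases continuously from one to zero. It is the expected time that remains in a standard Brownian excursion after it first exceeds $s$.

The proof also shows that, on this scale, no policy uncovers the optimal path faster than TS does. The difficulty lies in the goal. The optimal path falls behind by order $\sqrt n$ before it catches up, and a great many other paths look more promising in the meantime.

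### 4.2 Satisficing Thompson Sampling

Our main result describes STS. Let
$$\kappa=\frac{2}{3\pi^2\sigma^2},\qquad q(s)=\min\{1,\kappa s^3\}.$$

**Theorem 2.** *Suppose $\log T/n^{1/3}\to s\in[0,\infty)$.*

*(a) Under STS with tolerance $\epsilon=r\Delta$, where $r\in(0,1)$ is fixed,*
$$\mathrm{Reg}\to\begin{cases}1&\text{if } r<1-q(s),\\ r&\text{if } r>1-q(s).\end{cases}$$

*(b) Under any sequence of replay policies, $\liminf\mathrm{Reg}\ge1-q(s)$.*

With its tolerance tuned, STS thus has limiting regret $1-q(s)$ and is asymptotically optimal among replay policies. It collects the whole gain $\Delta$ once $\log T$ exceeds $(3\pi^2\sigma^2n/2)^{1/3}$. At that horizon TS still collects none of it.

The two ways of mistuning the tolerance have very different costs. A tolerance slightly above the critical value loses little. A tolerance slightly below it loses the entire gain.

## 5 Satisficing Along the Path

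### 5.1 A Regret Bound

Let $\rho(\epsilon)>0$ be the probability that the infinite tree has a ray on which $S(u)\ge(\gamma-\epsilon)|u|$ throughout. This probability does not depend on $n$.

**Theorem 3.** *For all $n$, $\alpha$ and $\epsilon>0$, pathwise STS with $j_0=\lceil\log_b(n/\rho(\epsilon))\rceil$ satisfies*
$$\Delta\cdot\mathrm{Reg}\le\epsilon+\frac{j_0}{n}+e^{-n}+\frac{2b(n+1)}{\rho(\epsilon)\,T}.$$
*With a suitable tolerance, $\mathrm{Reg}\to0$ whenever $T/n\to\infty$. If also $\log T=o(n^{1/3})$, a suitable tolerance gives*
$$\mathrm{Reg}\le(1+o(1))\,\frac{\pi^2\sigma^2}{2\lambda\Delta\,\log^2(T/n)} .$$

Throughout the last range, every replay policy has $\liminf\mathrm{Reg}\ge1$ by Theorem 2.

The target of pathwise STS is the output of a depth-first search with a linear barrier, an idea from the search literature [11, 12]. Theorem 3 shows that probability matching on this output inherits the speed of the search.

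### 5.2 Connections to Rate Distortion Theory

The regret bounds of [14] and [16] measure the difficulty of learning a benchmark action $\tilde A$ by $\mathbf H(\tilde A\mid\xi)$ and $\mathbf I(\tilde A;\theta)$, respectively. Here $\xi$ is randomness independent of $\theta$. In the tree bandit, satisficing barely reduces either quantity.

By symmetry, $\mathbf H(A^*)=n\log b$. Every fixed leaf $a$ has $\mathbf E e^{-V(a)}=b^{-n}$. If the expected reward of $\tilde A$ is within $D$ of $\mathbf ER^*$, the Donsker–Varadhan inequality gives
$$\mathbf H(\tilde A\mid\xi)\ \ge\ \mathbf I(\tilde A;\theta)\ \ge\ n\log b-\mathbf EV(\tilde A)\ \ge\ n(\log b-\lambda D)-O(\log n).$$
The last step uses $\mathbf EV(A^*)\le O(\log n)$, which follows from Lemma 5. For small $D$, the targets of all three algorithms therefore carry nearly the same information. What separates the algorithms is the time they take to acquire it.

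## 6 The Tree Bandit with Noisy Observations

Suppose now that playing $a$ reveals only a Bernoulli reward with mean $S(a)/n$. This is an ordinary linear bandit. TS and replay policies are defined as before, using the posterior for this model.

**Theorem 4.** *In the tree bandit with Bernoulli rewards:*

*(a) If $\log T/(\sigma\sqrt n)\to s\in[0,\infty)$, then TS has $\liminf\mathrm{Reg}\ge\Phi(s)$.*

*(b) If $\log T/n^{1/3}\to s\in[0,\infty)$, then any sequence of replay policies has $\liminf\mathrm{Reg}\ge1-q(3s)$.*

*(c) If $T\ge n^6$, then some policy has $\mathrm{Reg}\to0$.*

## 7 Conclusion

In the tree bandit, replaying good actions lowers the logarithm of the horizon that TS needs from order $n^{1/2}$ to order $n^{1/3}$. The rule of [14] obtains all that replay can offer. To go further, an algorithm must also satisfice when it chooses new actions. Our exact curves concern noiseless observations of the path. Whether the same curves hold with noisy scalar rewards remains open.

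## A Preliminaries

We write *whp* for "with probability tending to one". Let $\mu=\lambda\Delta$. Along a fixed path, the increments of $V$ have mean $\mu$ and lie in an interval of length $\lambda$ that contains zero. Let $M_k$ be the least deficit at depth $k$. Put $M=M_n$, and let $\hat M_t$ be the value of $M$ under $\hat\theta_t$.

Let $\nu$ be an independent period with $\mathbf P(\nu=t)=(1-\alpha)\alpha^t$. Then
$$\mathrm{Reg}=\mathbf E[V(A_\nu)-M]/(\mu n).$$
The integrand is bounded by a constant. If $N_0=o(T)$ and $T=o(N)$, then $N_0\le\nu<N$ whp.

The many-to-one formula [8, (2.8)] provides a centered random walk $W$, with bounded nonlattice steps of variance $\sigma^2$, such that for $f\ge0$,
$$\mathbf E\sum_{|v|=k}f\big(V(v_1),\dots,V(v_k)\big)=\mathbf E\big[e^{W_k}f(W_1,\dots,W_k)\big].\tag{1}$$
Here $v_1,\dots,v_k=v$ is the path to $v$. The sums $\sum_{|v|=k}e^{-V(v)}$ form a martingale with mean one. Hence
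$$\mathbf E\,\#\{|v|=k:V(v)\le x\}\le e^x,\qquad \mathbf P(\exists v:V(v)\le-z)\le e^{-z}.\tag{2}$$

We use three published theorems. Their hypotheses hold because the weights are bounded and atomless.

**Fact 1** [4, Theorem 1.1]. *If $v_k$ is the depth-$k$ ancestor of $A^*$, then $\big(V(v_{\lfloor un\rfloor})/(\sigma\sqrt n)\big)_{0\le u\le1}$ converges in law to a standard Brownian excursion.*

**Fact 2** [5, 6]. *In the infinite tree, $\min_{|v|=k}\max_{i\le k}V(v_i)\sim(k/\kappa)^{1/3}$ almost surely.*

**Fact 3** [8, Theorem 1.2]. *As $\epsilon\downarrow0$, $\log\rho(\epsilon)\sim-\pi\sigma/\sqrt{2\lambda\epsilon}$.*

The next three lemmas are routine. We prove the forms that we need.

**Lemma 5.** *There is a constant $C_0$ such that, for large $k$ and $0\le z\le\sqrt k$,*
$$\mathbf P(M_k\le-z)\ge k^{-3}e^{-z},\qquad \mathbf P(M_k>C_0\log k)\le e^{-k^2}.$$

*Proof.* Let $Z$ count the depth-$k$ nodes with deficit in $[-z-1,-z]$ whose ancestors all have deficit at least $-z-1$. By the local limit theorem [18], $\mathbf P(W_k\in[-z-1,-z])\ge c/\sqrt k$. On this event, some cyclic shift of the increments satisfies $W_i\ge(i/k)W_k\ge-z-1$ for all $i$. By (1), $\mathbf EZ\ge ce^{-z-1}k^{-3/2}$.

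Condition on the weights along the path to a counted node. By (2), the expected number of counted nodes that branch off at a given ancestor is at most $e$. Hence $\mathbf EZ^2\le(1+ek)\mathbf EZ$ and $\mathbf P(Z>0)\ge\mathbf EZ/(1+ek)$. This proves the first claim.

For the second, let $j=\lceil5\log_bk\rceil$. There are at least $k^5$ nodes at depth $j$, each with deficit at most $\lambda j$. Apply the first claim with $z=0$ to their independent subtrees. ∎

From now on let $y=C_0\log n$. By (2) and Lemma 5, $\mathbf E|M|=O(\log n)$.

Let $\mathcal G_t$ contain everything the agent has observed or sampled before period $t$. Given $\mathcal G_t$ and $A_t$, the unexplored weights are independent and have their prior law. This is true for every policy and in both observation models.

**Lemma 6.** *Fix a policy and an integer $N$.*

*(i) Consider a property of a node that depends on its depth, its deficit and the weights strictly below it. Suppose it has probability at most $p$ for every depth and deficit. Then the expected number of non-root nodes explored in the first $N$ periods that have the property is at most $Nnp$.*

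*(ii) With probability at least $1-2/N$, the following holds for all $t<N$ and all $j$. Over any $j$ consecutive nodes first explored in period $t$, the increments of $V$ sum to within $\lambda\sqrt{j\log(nN)}$ of $\mu j$.*

*Proof.* For (i), fix a period and a depth at which $A_t$ is unexplored. Condition on $\mathcal G_t$, on $A_t$ and on the weights along $A_t$ down to that depth. The weights below still have their prior law. Sum over periods and depths.

For (ii), there are at most $Nn^2$ stretches. By Hoeffding's inequality, each fails with probability at most $2/(nN)^2$. ∎

**Lemma 7.** *For each $\delta\in(0,1)$ there is a $K$ with the following property. For each fixed $\omega\in(0,3]$ and all large $x$, the probability that $W_1,\dots,W_{\lfloor Kx^2\rfloor}$ have range at most $\omega x$ is at most*
$$\tfrac12\exp\big(-(1-\delta)\pi^2\sigma^2K/(2\omega^2)\big).$$

*Proof.* By Donsker's theorem, the limit superior is at most the probability that Brownian motion has range at most one on $[0,u]$, where $u=\sigma^2K/\omega^2$. The logarithm of this probability is asymptotic to $-\pi^2u/2$ [7]. Take $K$ large. ∎

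Finally, the *fork* of a leaf $a$ in period $t$ is the deepest explored node on its path. We denote its depth by $d_t(a)$.

## B Proof of Theorem 1: The Learning Curve of TS

Let $h(x)$ be the first depth at which the deficit along $A^*$ exceeds $x$, with $h(x)=n$ if there is none.

**Lemma 8.** *Let $x>0$ and let $n$ be large. Under any policy,*
$$\mathbf P\big(d_t(A^*)>h(x)\big)\le tne^{y-x}+e^{-n^2}.$$
*Under TS with noiseless observations,*
$$\mathbf P\big(d_t(A^*)<h(x)\big)\le bne^x/(t+1).$$

*Proof.* Suppose $d_t(A^*)>h(x)$ and $M\le y$. Then some explored node with deficit above $x$ has a leaf beneath it with deficit at most $y$. The first bound follows from (2), Lemma 5 and Lemma 6(i).

For the second, let $B_t$ be the set of unplayed leaves whose fork has deficit at most $x$. This set is determined by $\mathcal F_t$, so
$$\mathbf P(A_t\in B_t)=\mathbf P(A^*\in B_t)\ge\mathbf P\big(d_t(A^*)<h(x)\big).$$
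Each period with $A_t\in B_t$ explores a new child of a node with deficit at most $x$. By (2), $\sum_t\mathbf P(A_t\in B_t)\le bne^x$. Since $d_t(A^*)$ is nondecreasing in $t$, the bound follows. ∎

*Proof of Theorem 1.* Let $\tau_s$ be the first time that a standard Brownian excursion exceeds $s$, with $\tau_s=1$ if it never does. For fixed $s>0$, the excursion almost surely either stays below $s$ or exceeds $s$ immediately after reaching it. So this time is almost surely a continuous function of the path and the level.

Suppose $\log t/(\sigma\sqrt n)\to s>0$. For each $\eta\in(0,s)$, Lemma 8 shows that whp
$$h\big((s-\eta)\sigma\sqrt n\big)\le d_t(A^*)\le h\big((s+\eta)\sigma\sqrt n\big).$$
By Fact 1, letting $\eta\downarrow0$ gives $\mathbf E\,d_t(A^*)/n\to\mathbf E\tau_s$.

The unexplored weights on $A_t$ have their prior law, so
$$\mathbf EV(A_t)=\mathbf E\big[V(\text{fork of }A_t)+\mu(n-d_t(A_t))\big].\tag{3}$$
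The quantity in brackets is a function of $\mathcal F_t$ and the leaf. We may therefore replace $A_t$ by $A^*$ on the right. The first term then has expectation $o(n)$, by Fact 1 and the bound $|V|\le\lambda n$. Hence
$$\mathbf E[V(A_t)-M]/(\mu n)\to\mathbf E[1-\tau_s].$$

This holds along every such sequence of periods, and so uniformly over $T/n\le t\le nT$. Thus $\mathrm{Reg}\to\mathbf E[1-\tau_s]$. If $s=0$, use only the upper bound on $d_t(A^*)$, for $t\le nT$. Since $\tau_\eta\to0$ as $\eta\downarrow0$, this gives $\mathrm{Reg}\to1$.

It remains to compute the limit for $s>0$. We use standard excursion theory [13, Chapter XII]. Normalize the Itô measure $\mathbf n$ of positive excursions so that $\mathbf n(\max>s)=1/s$. The duration $\zeta$ then has density $(2\pi u^3)^{-1/2}$.

An excursion that reaches $s$ is a three-dimensional Bessel process until it does so, followed by an independent Brownian motion stopped at zero. At argument $p^2/2$, the durations of these two parts have Laplace transforms $sp/\sinh(sp)$ and $e^{-sp}$. Let $U$ be the duration of the second part, with $U=0$ if $s$ is not reached. Then
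$$\mathbf n\big[Ue^{-p^2\zeta/2}\big]=\frac1s\cdot\frac{sp}{\sinh(sp)}\cdot\frac spe^{-sp}=2s\sum_{j\ge1}e^{-2jsp}.$$
Since $e^{-ap}$ is the transform of $a(2\pi u^3)^{-1/2}e^{-a^2/(2u)}$, for almost every $u$,
$$\mathbf n[U\mid\zeta=u]=4s^2\sum_{j\ge1}je^{-2j^2s^2/u}.$$
By scaling, the left side equals $u\,\mathbf E[1-\tau_{s/\sqrt u}]$, which is continuous in $u$. Taking $u=1$ gives $\Phi(s)$. ∎

## C Proof of Theorem 2: The Threshold of STS

Proposals occasionally extend paths whose deficit is well above $\log T$. We therefore need a version of the lower bound in Fact 2 that allows brief violations of the barrier. Its proof uses the rising lower barrier of [5, 8].

**Lemma 9.** *Fix $\eta,C>0$. Call a path from the root $x$-low if every $\lceil Cx\rceil$ consecutive nodes on it include one with deficit at most $x$. As $x\to\infty$, the probability that the infinite tree has an $x$-low path of length at least $(1+\eta)\kappa x^3$ tends to zero.*

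*Proof.* Choose $\delta\in(0,1)$ and an integer $J$ such that
$$\frac{3}{(1-\delta)J^3}\sum_{j=2}^{J+2}j^2<1+\eta .$$
Take $K$ from Lemma 7 and put $g=x/J$. Divide the depths $1,2,\dots$ into consecutive phases $i=0,\dots,J+1$, and give phase $i$ the barrier $a_i=(i-1)g$.

For $i\le J$, let $\omega_i=(J+2-i)/J$. Phase $i$ consists of
$$\left\lceil\frac{2g\,\omega_i^2}{(1-\delta)\pi^2\sigma^2K}\right\rceil$$
pieces, each of length $\lfloor Kx^2\rfloor$. Phase $J+1$ has length $\lceil Cx\rceil$. For large $x$, the total length is less than $(1+\eta)\kappa x^3$.

Since $a_{J+1}=x$, an $x$-low path through all phases has a first node $v$ whose deficit is at most the barrier of its phase. Say $v$ lies in phase $i$. In each piece of an earlier phase $i'$, one of two things happens:

- the range of the deficit is at most $x+g-a_{i'}=\omega_{i'}x$; or
- two values in the piece, at most $\lceil Cx\rceil$ steps apart, differ by more than $g$.

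For the walk $W$, the second event has probability tending to zero, by Hoeffding's inequality. By Lemma 7, the union of the two has probability at most $\exp(-(1-\delta)\pi^2\sigma^2K/(2\omega_{i'}^2))$. Different pieces involve disjoint increments, so each completed phase contributes a factor of at most $e^{-g}$.

By (1), the expected number of such nodes $v$ at a given depth is at most $e^{a_i}e^{-ig}=e^{-g}$. There are $O(x^3)$ depths, which proves the lemma. ∎

Call period $t$ *new* if $A_t$ has not been played before, and let $u_t$ be the fork of $A_t$. If $u_t$ is not the root, the *parent* of $t$ is the period in which $u_t$ was first explored. The parent is also new.

**Lemma 10.** *Fix $s_1>0$ and $\eta\in(0,1)$. Let $x=s_1n^{1/3}$ and $N=\lceil e^{(1-\eta)x}\rceil$. There is a constant $C$ such that under any replay policy, whp every new period $t<N$ satisfies:*

*(i) $|V(A_t)-\mu(n-|u_t|)|\le Cn^{2/3}$;*

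*(ii) $|u_t|\le|u_{t'}|+Cx$ if $t$ has parent $t'$;*

*(iii) $|u_t|\le(1+\eta)\kappa x^3$.*

*Proof.* Call a new period *regular* if $\hat M_t\le y$. Each sample $\hat\theta_t$ has the prior law, so by Lemma 5, whp $\hat M_t\le y$ for all $t<N$.

Suppose $t$ is regular with fork $u$. Then $A_t$ is the proposal. Hence under $\hat\theta_t$, some leaf reached through an unexplored child of $u$ has deficit at most $y$. By (2), for every explored $u$,
$$\mathbf P(t\text{ is regular and }u_t=u\mid\mathcal G_t)\le e^{y-V(u)}.\tag{4}$$
The expected number of regular periods $t<N$ with $V(u_t)>3x$ is thus at most $N^2ne^{y-3x}\to0$. Together with (2), this shows that whp $|V(u_t)|\le3x$ for all new $t<N$. Claim (i) now follows from Lemma 6(ii).

If $t$ has parent $t'$, the $j=|u_t|-|u_{t'}|$ nodes leading from $u_{t'}$ to $u_t$ were first explored in period $t'$. Lemma 6(ii) gives $\mu j-\lambda\sqrt{j\log(nN)}\le6x$. Since $\log(nN)=O(x)$, we obtain (ii).

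Call a regular period *high* if $V(u_t)>x$. A period explores at most $n$ nodes. So by (4), given $\mathcal G_{t'+1}$, the expected number of high periods before $N$ with parent $t'$ is at most
$$\beta=Nne^{y-x}=e^{-(\eta+o(1))x}.$$
Let $J=\lceil2/\eta\rceil$. Consider chains $t_0<\dots<t_J<N$ in which each $t_i$ with $i\ge1$ is high and has parent $t_{i-1}$. By successive conditioning, the expected number of such chains is at most $N\beta^J\to0$.

Now start from a new period $t<N$ and follow parents until the fork is the root. The forks encountered all lie on the path to $u_t$. Whp, successive forks are at most $Cx$ apart, and among any $J$ successive forks one has deficit at most $x$. The path to $u_t$ is then $x$-low with constant $(J+1)C$, and Lemma 9 gives (iii). ∎

*Proof of Theorem 2(b).* Choose $s_1$ and $\eta$ with $(1-\eta)s_1>s$, so that $T=o(N)$. Every action played was first played in a new period. By Lemma 10, whp all $t<N$ satisfy
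$$\frac{V(A_t)}{\mu n}\ge1-\min\{1,(1+\eta)\kappa s_1^3\}-o(1).\tag{5}$$
Let $s_1\downarrow s$ and $\eta\downarrow0$. ∎

The next lemma shows that STS reaches the depth that Lemma 10 permits. Let $z=\log n$, and call a leaf *adequate* if its deficit is at most $r\mu n-z$. A past action $a$ passes the test in step 3 of STS exactly when
$$V(a)\le r\mu n+\hat M_t.\tag{6}$$

**Lemma 11.** *If $r>1-q(s)$, there is an $N_0=o(T)$ such that whp STS plays an adequate leaf before period $N_0$.*

*Proof.* Choose $q_0$ and $s_0$ with
$$1-r<q_0<q(s),\qquad (q_0/\kappa)^{1/3}<s_0<s .$$
Put $k=\lfloor q_0n\rfloor$ and $x_0=s_0n^{1/3}$. By Fact 2, whp some node $v^*$ at depth $k$ has deficit at most $x_0$ along its whole path.

Call a node $w$ with $|w|\le k$ *pending* in period $t$ if all of the following hold:

- $w$ is unexplored, and its parent is explored and has deficit at most $x_0$;
- no adequate leaf has been played;
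- $\mathbf P_t(M\le-z)\le1/2$.

By (2) and Doob's maximal inequality, the last condition holds for all $t$ with probability at least $1-2/n$.

Suppose $w$ is pending. The subtree of $w$ has depth at least $(1-q_0)n$. By Lemma 5, with conditional probability at least $n^{-3}e^{-(x_0+\lambda+z)}$, the sample $\hat\theta_t$ gives some leaf beneath $w$ a deficit of at most $-z$. Independently, with conditional probability at least $1/2$, it gives no leaf elsewhere such a deficit.

When both events occur, the proposal passes through $w$ and $\hat M_t\le-z$. No past action then satisfies (6), so STS plays the proposal. A pending node is therefore explored with conditional probability at least
$$p=\tfrac12n^{-3}e^{-(x_0+\lambda+z)}.$$

It follows that a given node is pending in more than $\lceil n^2/p\rceil$ periods with probability at most $e^{-n^2}$. There are fewer than $b^{n+1}$ nodes, so whp this happens to none of them.

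Work on the high-probability events above. As long as $v^*$ is unexplored and no adequate leaf has been played, the first unexplored node on the path to $v^*$ is pending. So before period
$$N_0=n\lceil n^2/p\rceil=e^{(1+o(1))x_0}=o(T),$$
either an adequate leaf is played or $v^*$ is explored. By Lemma 6(ii), whp a leaf that first explores $v^*$ before $N_0$ has deficit at most $x_0+\mu(n-k)+o(n)$. Since $1-q_0<r$, that leaf is adequate. ∎

*Proof of Theorem 2(a).* Take $s_1$, $\eta$ and $N$ as in the proof of part (b).

Suppose $r<1-q(s)$. If $s_1$ is close to $s$ and $\eta$ is small, (5) shows that whp no past action satisfies (6) in any period before $N$. Run with the same samples, STS and TS then agree until period $N$. Since $\log T=o(\sqrt n)$, Theorem 1 gives $\mathrm{Reg}\to1$.

Suppose $r>1-q(s)$. Whp, $N_0\le\nu<N$ and $-z<\hat M_\nu\le y$. By Lemma 11, some past action then satisfies (6) in period $\nu$. STS plays the earliest one, so
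$$V(A_\nu)\le r\mu n+y.$$

Let $t$ be the period in which this action was first played. Since $r<1$, Lemma 10(i) shows that $u_t$ is not the root. So $t$ has a parent $t'<t$. The action $A_{t'}$ fails (6) in period $\nu$, because it is earlier. By parts (i) and (ii) of Lemma 10,
$$V(A_\nu)\ge V(A_{t'})-o(n)\ge r\mu n-o(n).$$
Hence $V(A_\nu)/(\mu n)\to r$ in probability, and $\mathrm{Reg}\to r$. ∎

## D Proof of Theorem 3: Analysis of Pathwise STS

*Proof.* Write $\rho=\rho(\epsilon)$. Let $\tilde A$ and $\hat A_t$ be the leftmost satisfactory leaves under $\theta$ and $\hat\theta_t$. If there is no such leaf, use a symbol $\bot$ placed to the right of all leaves.

Every node of depth at most $j_0$ is satisfactory. If $j_0<n$, each node at depth $j_0$ independently has a satisfactory leaf beneath it with probability at least $\rho$. In all cases, therefore,
$$\mathbf P(\tilde A=\bot)\le(1-\rho)^{b^{j_0}}\le e^{-n}.$$

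Let $\mathcal S$ be the set of satisfactory nodes $v$ such that no satisfactory leaf lies to the left of the subtree of $v$. The event $v\in\mathcal S$ is independent of the weights strictly below $v$. Given this event, the subtree of $v$ contains a satisfactory leaf with probability at least $\rho$, and then $v$ lies on the path to $\tilde A$. That path has $n+1$ nodes, so $\rho\,\mathbf E|\mathcal S|\le n+1$.

Suppose $\hat A_t$ is strictly to the left of $\tilde A$. Then $A_t=\hat A_t$ is satisfactory under $\hat\theta_t$ but not under $\theta$, so its path has an unexplored node. Its fork is satisfactory under $\theta$, because $\theta$ and $\hat\theta_t$ agree on explored nodes. No satisfactory leaf lies to the left of $A_t$, so the fork belongs to $\mathcal S$. Each such period thus explores a new child of a node in $\mathcal S$.

Since $\hat A_t$ and $\tilde A$ are exchangeable,
$$\sum_{t\ge0}\mathbf P(\hat A_t\ne\tilde A)=2\sum_{t\ge0}\mathbf P(\hat A_t\text{ is left of }\tilde A)\le2b\,\mathbf E|\mathcal S|\le\frac{2b(n+1)}\rho .$$
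When $\hat A_t=\tilde A\ne\bot$, the reward is at least $\gamma-\epsilon-j_0/n$. By Jensen's inequality, $\mathbf E[-M]\le\log\mathbf E\sum_{|a|=n}e^{-V(a)}=0$, so $\mathbf ER^*\le\gamma\le1$. These facts give the first bound.

If $T/n\to\infty$, the bound tends to $\epsilon$ for each fixed $\epsilon$. A slowly decreasing tolerance then gives $\mathrm{Reg}\to0$.

For the last claim, let $x=\log(T/n)$ and $\epsilon=(1+\eta)\pi^2\sigma^2/(2\lambda x^2)$. By Fact 3, $\log(1/\rho)\sim x/\sqrt{1+\eta}$, so the last term of the bound is exponentially small in $x$. Also $j_0/n=O((x+\log n)/n)=o(x^{-2})$. Let $\eta$ decrease slowly to zero. ∎

## E Proof of Theorem 4: Noisy Observations

Lemma 6, the first bound of Lemma 8 and identity (3) remain valid in this model. The explored set is determined by the history. So the fork depth of the proposal still has the same law as $d_t(A^*)$.

*Proof of (a).* By (2), the first term on the right of (3) has expectation at least $-1$. Lemma 8 and Fact 1 give $\limsup\mathbf E\,d_t(A^*)/n\le\mathbf E\tau_s$ uniformly over $t\le nT$, where $\tau_0=0$. The claim follows. ∎

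*Proof of (b).* Take $x$ and $N$ as in Lemma 10, with $(1-\eta)s_1>s$. Let $k=\lceil(1+\eta)\kappa(3x)^3\rceil$. We may assume $q(3s)<1$ and choose $s_1$ and $\eta$ so that $k<n$.

If $t<N$ and $d_t(A^*)\ge k$, then one of four events occurs.

1. $M>y$. This has probability at most $e^{-n^2}$.
2. Some node has deficit at most $-x$. This has probability at most $e^{-x}$.
3. An explored node with deficit above $2x$ has a leaf beneath it with deficit at most $y$. This has probability at most $Nne^{y-2x}$.
4. Some leaf with deficit at most $y$ has its first $k$ deficits in $[-x,2x]$.

For the fourth event, use (1) and apply Lemma 7 to consecutive pieces, with $\omega=3$ and $(1-\delta)(1+\eta)>1$. For large $n$, its probability is at most
$$\exp\left(y-(1-\delta-o(1))\frac{\pi^2\sigma^2k}{18x^2}\right)\le e^{y-x}.$$

All four probabilities are $o(1/N)$. So whp every proposal before period $N$ has fork depth less than $k$. By (2) and Lemma 6(ii), whp every action played before $N$ then has deficit at least $\mu(n-k)-o(n)$. Let $s_1\downarrow s$ and $\eta\downarrow0$. ∎

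*Proof of (c).* Let $\ell=\lceil\log_bn\rceil$, and start at the root. For each node $v$ lying $\ell$ levels below the current node, play $n^3$ uniformly random leaves of its subtree. Move to the $v$ with the highest average reward. Repeat while at least $\ell$ levels remain, and then commit to any leaf of the current subtree. This takes at most $N=bn^5=o(T)$ periods.

By Hoeffding's inequality, whp each average is within $1/n$ of
$$\big(S(v)+m(n-|v|)+Z_v\big)/n,\qquad\text{where } Z_v=\sum_{w\text{ strictly below }v}b^{|v|-|w|}(\theta_w-m).$$
The squared coefficients in $Z_v$ sum to at most one. Hence $\mathbf P(|Z_v|>(\log n)^{2/3})\le2e^{-2(\log n)^{4/3}}$. By Lemma 5, $\mathbf P(M_\ell>C_0\log\ell)\le e^{-\ell^2}$. Both bounds are $o(1/(Nn))$.

By Lemma 6(i), whp every explored node $v$ has $|Z_v|\le(\log n)^{2/3}$. Likewise, whp every explored node with at least $\ell$ levels below it has a descendant $\ell$ levels down whose deficit is larger by at most $C_0\log\ell$. Each move therefore raises the deficit by at most $O((\log n)^{2/3})=o(\ell)$. The final leaf has deficit at most $o(n)$, so $\mathrm{Reg}\to0$. ∎
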